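# A PHASE TRANSITION WITH ARBITRARILY FAST DECAYING COEFFICIENTS FOR THE RINAR(∞) PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a centered integer-valued noise with finite variance which charges every integer. The rounded autoregression **RINAR(p)** driven by this noise has a unique stationary law when $\sum|\alpha_j|<1$. We examine how far this result extends to infinite order. Existence extends without any further condition. Uniqueness does not. If the noise has moments of all orders, then for every intercept and every positive sequence $(\omega_j)$ there are coefficients $|\alpha_j|\le\omega_j$ with more than any prescribed finite number of ergodic solutions. If the noise is also symmetric, non-negative coefficients and a suitable intercept give two solutions whose means differ by almost one. For fixed non-negative coefficients, uniqueness fails for at most countably many intercepts. For signed coefficients decaying faster than exponentially, it fails on a set of Hausdorff dimension zero, which can be uncountable.

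**AMS classification code:** Primary 62M10, secondary 60G10, 60K35.

# 1 Introduction.

The rounded integer-valued autoregression is due to Kachour & Yao [14] (2009) for the first order and to Kachour [13] (2009) for order $p$. It is defined by

$$X_t=\Big\langle\sum_{j=1}^p\alpha_jX_{t-j}+\lambda\Big\rangle+\varepsilon_t, \tag{1}$$

where $\langle\cdot\rangle$ rounds to the nearest integer, halves going away from zero, and the $\varepsilon_t$ are i.i.d., centered and integer-valued. Proposition 1 of [13] assumes that the associated Markov chain on $\mathbb Z^p$ is irreducible, that $\mathbb E|\varepsilon_t|^k<\infty$ for some $k>1$, and that $\sum|\alpha_j|<1$. It concludes that the chain has a unique invariant law, which has a moment of order $k$. The estimation theory of [13] rests on this result. Weiß & Zhu [18] (2024) obtain a similar one for finite-order models with random rounding.

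The condition $\sum|\alpha_j|<1$ does not involve $p$, and for neighbouring models it remains sufficient at infinite order. This is classical for the real **AR(∞)** model. Kirchner [15] (2016) proves it for the thinning model **INAR(∞)**, and Doukhan & Wintenberger [5] (2008) for recursions which contract in mean. The rounding operator is discontinuous, so these results do not apply to it.

The theory of chains of infinite order does not settle the question either. For positive continuous kernels on a finite alphabet, Bramson & Kalikow [4] (1993) show that there can be several stationary laws. This requires slowly decaying dependence: Johansson & Öberg [12] (2003) prove uniqueness when the variations of the kernel are square summable, and Berger, Hoffman & Sidoravicius [2] (2018) show that the exponent 2 is sharp. For instance, a binary logistic autoregression with $\alpha_j=O(j^{-s})$, $s>3/2$, has one stationary law. For discontinuous kernels, Gallo & Paccaut [10] (2013) and Ferreira, Gallo & Paccaut [8] (2020) obtain existence under conditions on the set of discontinuities. The latter paper also gives a positive kernel with no stationary law.

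We consider the **RINAR(∞)** model

$$X_t=\langle L_t\rangle+\varepsilon_t,\qquad L_t=\lambda+\sum_{j\ge1}\alpha_jX_{t-j},\qquad t\in\mathbb Z. \tag{2}$$

Our main result concerns any centered noise which charges every integer and has moments of all orders, such as the difference of Poisson variables simulated in [13]. For such a noise, **no bound $|\alpha_j|\le\omega_j$ with all $\omega_j>0$ ensures uniqueness**. Even $|\alpha_j|\le\exp(-e^{j})$ is not enough. We know of no earlier result on existence or non-uniqueness for (2).

The construction uses several known ideas. Successive majority votes over longer and longer ranges come from [4]. The reading of a long delay as a space variable is due to Arecchi et al. [1] (1992), and moving fronts in bistable delayed systems are described by Giacomelli et al. [11] (2012). The comparison with oriented percolation is the block argument of Bramson & Durrett [3] (1988); see also [7]. The difficulty here is that each vote must have an arbitrarily small weight, so it acts only when all the earlier votes end in an exact tie. We show that these rare ties can still select the phase.

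In section 2, we prove that a stationary solution always exists. Section 3 contains the examples of non-uniqueness. In section 4, we bound the set of intercepts at which uniqueness fails. The proofs are in section 5.

## 1.1 Some notations

Let $\nu$ be the law of the noise, $\theta=(\lambda,\alpha)\in\mathbb R\times\ell^1$ and $a=\sum_j|\alpha_j|$. Intervals of times are intervals of integers. The following assumption is in force throughout.

**Assumption [H]**

1. $\nu(k)>0$ for every $k\in\mathbb Z$;
2. $\nu$ is centered and has finite variance;
3. $a<1$.

A *solution* is a strictly stationary integer-valued process $X$ with $\mathbb E|X_0|<\infty$ such that $\varepsilon_t=X_t-\langle L_t\rangle$ has law $\nu$ and is independent of $(X_s)_{s<t}$. Solutions with the same law are identified.

There is a *tie* at time $t$ if $L_t\in\frac12+\mathbb Z$. It is useful to let ties be resolved freely. A *relaxed solution* is a process $X=Q+\varepsilon$, with $Q$ and $\varepsilon$ integer-valued, such that

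- $\sup_t\mathbb E|X_t|<\infty$ and $|Q_t-L_t|\le\frac12$;
- $\varepsilon_t$ has law $\nu$ and is independent of $\big((Q_s)_{s\le t},(\varepsilon_s)_{s<t}\big)$.

It is called stationary if $(Q,\varepsilon)$ is. Finally, put

$$\alpha(z)=\sum_{j\ge1}\alpha_jz^j,\qquad \frac1{1-\alpha(z)}=\sum_{i\ge0}\psi_iz^i,\qquad Z_t=\sum_{i\ge0}\psi_i(\lambda+\varepsilon_{t-i}).$$

Thus $Z$ is the real **AR(∞)** process with the same noise.

**Lemma 1.**

1. *A relaxed solution satisfies $|X_t-Z_t|\le\frac1{2(1-a)}$.*
2. *Let $\theta_k\to\theta$ in $\mathbb R\times\ell^1$, and take a relaxed solution for each $\theta_k$. A subsequence converges in law to a relaxed solution for $\theta$, and the means converge.*
3. *Almost every ergodic component of a solution is a solution.*

# 2 Stationarity of the RINAR(∞) process.

A limit of **RINAR(p)** processes may fail to satisfy (2) at ties. The next proposition removes this obstacle.

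**Proposition 1.** *Assume that [H] holds and that infinitely many $\alpha_j$ are non-zero. Then, for every stationary relaxed solution, the law of $L_0$ has no atom.*

**Theorem 1.** *Assume that [H] holds. Then (2) has an ergodic solution, for every $\lambda\in\mathbb R$.*

Proposition 1 also shows that, at infinite order, the set of solutions does not depend on the convention for rounding halves. The examples below are therefore not caused by that convention.

# 3 Failure of uniqueness

In this section $\nu$ has moments of all orders. Fix $\sigma\in\{1,-1\}$, and suppose that $\nu$ is symmetric if $\sigma=1$. A parameter $\theta$ is *admissible* if

1. $\alpha_j=0$ for all $j$ beyond some $p\ge1$, and $a<1/10$;
2. $\sigma^j\alpha_j\ge0$ for all $j$;
3. $\lambda=\frac12(1-\sum_j\alpha_j)$ when $\sigma=1$.

For $s=\pm1$, let $\langle u\rangle_s$ be $u+s/2$ if $u\in\frac12+\mathbb Z$, and $\langle u\rangle$ otherwise. Given a *tie rule* $\xi\in\{-1,1\}^{\mathbb Z}$, consider

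$$X_t=\langle L_t\rangle_{\sigma^t\xi_t}+\varepsilon_t,\qquad Y_t=\sigma^t\big(X_t-\tfrac12\big). \tag{3}$$

**Lemma 2.** *Let $\theta$ be admissible. Almost surely, for every $\xi$, exactly one integer sequence $X(\xi)$ satisfies (3) and stays at bounded distance from $Z$. The value $X_t(\xi)$ is a function of $(\varepsilon_s,\xi_s)_{s\le t}$, we have $|X_t(\xi)-Z_t|\le5/9$, and $Y_t(\xi)$ is non-decreasing in $\xi$.*

Write $+$ and $-$ for the two constant rules. The effect of the ties is measured by

$$g(\theta)=\tfrac12\,\mathbb E\big[Y_0(+)+Y_1(+)\big].$$

We now add a distant block of coefficients. Let $m$ and $D\ge p$ be even, let $w>0$, and let $b\in\{0,1\}$, with $b=0$ if $\sigma=1$. Put $k_j=\min(j,2m-j)$ for $0<j<2m$, and $k_j=0$ otherwise. Define $\theta'$ by

$$L_t'=L_t+w\Big(b+\sum_j\sigma^jk_j\big(X_{t-D-j}-\tfrac12\big)\Big). \tag{4}$$

For small $w$, the parameter $\theta'$ is admissible. Since $\sum k_jz^j=z(1+\dots+z^{m-1})^2$ vanishes at $-1$, we have $\lambda'=\lambda+wb$ when $\sigma=-1$.

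**Proposition 2.** *Let $\theta$ be admissible with $g(\theta)>0$, and let $\eta>0$. For every sufficiently large even $m$, there are $D_0$ and $w_0>0$ such that*

$$g(\theta')\ge g(\theta)-\eta\qquad\text{for all even }D\ge D_0\text{ and all }0<w\le w_0 .$$

There is no lower bound on $w$. This is what allows an arbitrary decay when the proposition is iterated.

## 3.1 Two solutions with different means when the noise is symmetric

**Theorem 2.** *Assume that*

1. *$\nu$ is symmetric, charges every integer and has moments of all orders;*
2. *$(\omega_j)$ is a sequence of positive numbers and $0<\eta<\frac12$.*

*Then there are coefficients $0\le\alpha_j\le\omega_j$, with $a\le1/10$, such that (2) with $\lambda=(1-a)/2$ has two solutions $X^-$ and $X^+$ satisfying*

$$\mathbb EX_0^-\le\eta,\qquad \mathbb EX_0^+\ge1-\eta .$$

By Lemma 1, the means of two solutions never differ by more than $1/(1-a)$. So the gap is asymptotically the largest possible as $a\to0$.

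## 3.2 Many solutions when the intercept is prescribed

**Theorem 3.** *Assume that*

1. *$\nu$ is centered, charges every integer and has moments of all orders;*
2. *$(\omega_j)$ is a sequence of positive numbers, $\lambda_0\in\mathbb R$ and $M\in\mathbb N$.*

*Then there are coefficients $|\alpha_j|\le\omega_j$, with $a\le1/10$, and an uncountable set $\Lambda\ni\lambda_0$, such that (2) has at least $M$ ergodic solutions for every $\lambda\in\Lambda$.*

# 4 The exceptional intercepts

For fixed $\nu$ and $\alpha$, let $\mathcal E$ be the set of $\lambda$ for which (2) has more than one solution.

**Theorem 4.** *Assume that [H] holds.*

1. *If $\alpha_j\ge0$ for all $j$, then $\mathcal E$ is at most countable.*
2. *If $|\alpha_j|^{1/j}\to0$, then $\mathcal E$ has Hausdorff dimension zero.*

Hence negative coefficients are necessary to obtain an uncountable $\Lambda$ in Theorem 3. Moreover, $\Lambda$ cannot have positive dimension when $\omega_j^{1/j}\to0$.

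Our examples have long gaps between their blocks of coefficients, and the lengths of these gaps are not explicit. We do not determine the size of $\mathcal E$ for signed coefficients with slower decay.

# 5 Proofs

**Proof of Lemma 1**

1. Let $e_t=Q_t-L_t$. Iterating $X_t=\sum\alpha_jX_{t-j}+\lambda+\varepsilon_t+e_t$ in $L^1$ gives $X_t-Z_t=\sum\psi_ie_{t-i}$, and $\sum|\psi_i|\le1/(1-a)$. No independence is used here.

2. By the first part, the variables $X^k_t$ are bounded in $L^2$. So a subsequence of $(Q^k,\varepsilon^k)$ converges in law. In a Skorokhod representation each $X_t^k$ converges in $L^1$, and hence so does each $L_t^k$. The inequality and the independence pass to the limit.

3. Up to null sets, invariant events belong to $\sigma(X_s,s<t)$. Conditioning on them does not change the law of $X_t$ given the past. $\square$

**Proof of Proposition 1**

Suppose that $\pi=\mathbb P(L_0=y)>0$. Let $\mathcal F_t=\sigma(X_s,s\le t)$. Given $\mathcal F_{t-1}$, every value of $X_t$ has a positive probability, which is at most $\kappa=\max_k\nu(k)<1$. We distinguish two cases.

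*Case 1: $\alpha(z)$ is not rational.* Kronecker's criterion (see [17], Chapter I) says that a power series is rational if and only if all but finitely many of its Hankel determinants vanish. So the matrix $(\alpha_{t+j-1})_{1\le t,j\le n}$ is invertible for infinitely many $n$. Take such an $n$.

The process $U_t=(X_t,\mathbb 1_{L_t=y})$ is stationary and generates the filtration $(\mathcal F_t)$. Since $\mathbb E|X_0|<\infty$, the entropy $H(U_0)$ is finite. Let $h$ be the entropy rate, $V=(X_{1-n},\dots,X_0)$ and $W=(U_1,\dots,U_n)$. The conditional mutual information satisfies

$$I_n:=I(V;W\mid\mathcal F_{-n})=H(W\mid\mathcal F_{-n})-H(W\mid\mathcal F_0)\le H(W)-nh=o(n). \tag{5}$$

Let $P$ be the law of $\big((X_s)_{s\le-n},V,W\big)$. Let $\Pi$ be the law obtained by making $V$ and $W$ conditionally independent given the first component. Then $I_n$ is the relative entropy of $P$ with respect to $\Pi$.

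Let $B\subset[1,n]$ be the set of times at which the indicator in $W$ equals 1. Let $G$ be the event that $|B|\ge\pi n/2$ and that $L_t$, computed from the three components, equals $y$ for all $t\in B$. As $\mathbb E|B|=\pi n$, we have $P(G)\ge\pi/2$.

Now fix the first component and $W$. The event $G$ imposes $|B|$ independent affine equations on $V$, since their coefficients are rows of the Hankel matrix. By Gaussian elimination, $|B|$ coordinates of $V$ are then prescribed functions of earlier coordinates. As in Odlyzko [16], this gives $\Pi(G)\le\kappa^{\pi n/2}$. By the data processing inequality,

$$I_n\ge P(G)\log\frac1{\Pi(G)}-\log2\ge\frac{\pi^2n}4\log\frac1\kappa-\log2 ,$$

which contradicts (5).

*Case 2: $\alpha(z)$ is rational.* It has $d\ge1$ poles, counted with multiplicity, all of modulus greater than 1. Furstenberg's theorem [9] states that, if $T$ preserves a probability and $A$ has positive measure, then $\bigcap_{i=0}^dT^{-iN}A$ has positive measure for some $N\ge1$. Thus we can choose $N$ with

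$$\mathbb P(L_0=L_{-N}=\dots=L_{-dN}=y)>0 .$$

Let $R$ be a polynomial of minimal degree such that $R(0)=1$ and $R(z^N)\alpha(z)$ is a polynomial. Then $1\le\deg R\le d$, and the roots of $R$ are $N$-th powers of poles. Write $R(z)=(1-\gamma z)R_1(z)$, with $0<|\gamma|<1$, and put $\beta(z)=R_1(z^N)\alpha(z)$. This series is not a polynomial, and $\beta_{j+N}=\gamma\beta_j$ for all $j$ from some $J$ on.

The variable $\sum\beta_jX_{-j}$ is an affine function of $L_0,L_{-N},\dots,L_{-dN}$, so it has an atom. Its first $J$ terms take countably many values, so the sum of the others has an atom too. Put $b_s=\beta_{J-s}$ for $s\le0$, and extend this sequence to $\mathbb Z$ by $b_{s+N}=\gamma^{-1}b_s$. By stationarity, $V_t=\sum_{s\le t}b_{s-t}X_s$ has an atom $u$.

We have $\gamma^{-k}V_{kN}=V_0+\sum_{s=1}^{kN}b_sX_s$. By Poincaré recurrence, almost surely on $\{V_0=u\}$,

$$u+\sum_{s=1}^{kN}b_sX_s=\gamma^{-k}u\qquad\text{for infinitely many }k. \tag{6}$$

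These are identities in the field $\mathbb K=\mathbb Q(\gamma,u,b_1,\dots,b_N)$.

There is an absolute value on $\mathbb Q(\gamma)$ with $|\gamma|_*>1$. If $\gamma$ is algebraic, this follows from the product formula. Otherwise, take $|P(\gamma)|_*=2^{\deg P}$. It extends to an absolute value on $\mathbb K$, which is either ultrametric or induced by an embedding in $\mathbb C$. The numbers $|b_s|_*$, $s\ge1$, decay geometrically and are not all zero.

In the ultrametric case, let $s_0\ge1$ be the last index at which $|b_s|_*$ is maximal among $s\ge1$. Integers have absolute value at most 1, so (6) gives

$$\Big|u+\sum_{s=1}^{s_0}b_sX_s\Big|_*<|b_{s_0}|_*\qquad\text{a.s. on }\{V_0=u\}.$$

Given $\mathcal F_{s_0-1}$, this cannot hold for two consecutive values of $X_{s_0}$. All values have positive probability, a contradiction.

In the other case, replace $u,\gamma,b_s$ by their images in $\mathbb C$. Then $\sum_{s\ge1}b_sX_s=-u$ almost surely on $\{V_0=u\}$. Put

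$$b_s'=\sum_{i\ge0}\psi_ib_{s+i},\qquad \Xi=\sum_{s\ge1}b_s'\varepsilon_s .$$

By Lemma 1, on $\{V_0=u\}$ the variable $\Xi$ is within a constant of a function of $(\varepsilon_s)_{s\le0}$. But $b_s=b_s'-\sum_j\alpha_jb_{s+j}'$, so some $b_s'$ with $s\ge1$ is non-zero. Hence $\Xi$ is unbounded. It is also independent of $(Q_s,\varepsilon_s)_{s\le0}$, a contradiction. $\square$

**Proof of Theorem 1**

By [H], the chains of finite order are irreducible, and Proposition 1 of [13] gives a solution for each truncation of $\alpha$. If $\alpha$ has infinite support, Lemma 1 gives a stationary relaxed solution in the limit. By Proposition 1 it has no ties, so it is a solution. Take an ergodic component. $\square$

From here to the end of the proof of Proposition 2, $\theta$ is admissible and $\nu$ has moments of all orders. Constants may depend on $\theta$ and $\nu$, and $c$ denotes a positive one.

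**Proof of Lemma 2**

To obtain one sequence, start (3) from $X_s=\langle Z_s\rangle$, $s\le-n$. By induction $|X_t-Z_t|\le\frac12+\frac59a\le\frac59$, and a diagonal argument as $n\to\infty$ concludes. Any sequence satisfying (3) at bounded distance from $Z$ obeys the same bound.

For a large integer $\ell$, let $X_t^\ell(\xi)$ be the value at $t$ of the recursion started from $X_s=\frac12$, $s\le t-\ell$. Call $t$ *regular* if, for every $\xi$, all runs over $(t-\ell,t]$ with initial values in $[-\ell,\ell]$ give the same $X_t$. This depends only on the noise in $(t-\ell,t]$. We claim that it fails with probability $O(e^{-c\ell})$.

If $\alpha=0$, every $t$ is regular. Otherwise, let $\bar Z$ be the linear recursion started from zero at the times $s\le t-\ell$, and put $\bar L_s=\lambda+\sum\alpha_j\bar Z_{s-j}$. By contraction, every run satisfies $|X_s-\bar Z_s|\le1$ for $s\ge t-\ell/2$. So $|L_s-\bar L_s|<1/10$ for $s\ge t-\ell/2+p$. If $\bar L_s$ is within $1/4$ of an integer at $p$ consecutive such times, all runs agree at these times and afterwards.

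Let $j_0$ be the first index with $\alpha_{j_0}\ne0$. Then $\bar L_{s+j_0}$ is $\alpha_{j_0}\varepsilon_s$ plus a function of the earlier noise. Some value of $\varepsilon_s$ in $[0,1+1/|\alpha_{j_0}|]$ puts it within $1/4$ of an integer. So each group of $p$ consecutive times succeeds with conditional probability at least $c$, and the claim follows.

Fix $\rho\in(0,1)$ with $\sum|\psi_i|\rho^{-i}<\infty$. Call $s$ *calm* if $|\varepsilon_{s-i}|\le\sqrt\ell\,\rho^{-i}$ for all $i\ge0$. This fails with probability $O(\ell^{-A})$ for every $A$, and it implies $|Z_s|\le\ell-1$ for large $\ell$. Therefore, for every $\xi$ and every sequence $X$ as in the statement,

$$t\text{ regular and all times of }(t-\ell-p,t-\ell]\text{ calm}\ \Longrightarrow\ X_t=X_t^\ell(\xi). \tag{7}$$

By the Borel–Cantelli lemma, $X_t=\lim_\ell X_t^\ell(\xi)$. This proves uniqueness and causality. Monotonicity holds for each $\ell$, because $\sigma^t\langle L_t\rangle_{\sigma^t\xi_t}=\langle\sigma^tL_t\rangle_{\xi_t}$ and $\sigma^tL_t-\sum\sigma^j\alpha_jY_{t-j}$ is deterministic. $\square$

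Some notations are needed for Proposition 2. Put

$$S_t=b\sigma^t+\sum_jk_jY_{t-j}.$$

This is an integer, since $\sum k_j=m^2$ is even, and (4) reads $L_t'=L_t+w\sigma^tS_{t-D}$. Define two random non-decreasing maps of $\{-1,1\}^{\mathbb Z}$ by

$$(T^+\xi)_t=1\iff S_t(\xi)\ge0,\qquad (T^-\xi)_t=1\iff S_t(\xi)>0 .$$

All these objects are invariant in law under even shifts.

There is one more symmetry. Put $(\mathcal Ru)_t=-u_{t-1}$. If $Y$ satisfies (3) with rule $\xi$ and noise $\varepsilon$, then $\mathcal RY$ satisfies it with rule $\mathcal R\xi$ and noise $(-\sigma\varepsilon_{t-1})$. Indeed, $X_t$ is replaced by $1-X_{t-1}$ if $\sigma=1$, and by $X_{t-1}$ if $\sigma=-1$. The new noise has the same law, and $S$ becomes $\mathcal RS$. Hence

$$T^+\mathcal R=\mathcal R\hat T^-, \tag{8}$$

where the hat means that the map is built from a transformed noise with the same law.

It also follows that $\frac12\mathbb E[Y_0(-)+Y_1(-)]=-g$, where $g=g(\theta)$. By Lemma 2, the integer $Y_t(+)-Y_t(-)$ is 0 or 1. So $0\le g\le\frac12$, and we assume $g>0$.

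Take $\ell=\lceil m^{1/4}\rceil$. We write *w.o.p.* (with overwhelming probability) when the probability of failure is $O(m^{-A})$ for every $A$. Let $h^x$ be the rule equal to $1$ for $t\le x$ and to $-1$ for $t>x$. Let $F^\pm(x)$ be the largest $t\in[x,x+2m]$ with $(T^\pm h^x)_t=1$, or $x$ if there is none. Both functions are non-decreasing, and $F^-\le F^+$.

The first lemma says that a sharp front stays sharp.

**Lemma 3.** *For each $x$, w.o.p., the sequence $S=S(h^x)$ has the following properties for $|t-x|\le m^{20}$.*

1. *$S_t>0$ for $t\le x+m/2$, and $S_t<0$ for $t\ge x+3m/2$.*
2. *$-1.1\,m\le S_{t+1}-S_t<0$ for $x+m/2\le t<x+3m/2$.*

*In particular, $T^\pm h^x=h^{F^\pm(x)}$ on this window.*

**Proof of Lemma 3**

The sequences $Y^\ell(+)$ and $Y^\ell(-)$ are $\ell$-dependent, with moments bounded uniformly in $\ell$. Split a centered sum of at most $m$ consecutive terms into residue classes modulo $\ell$. By the Marcinkiewicz–Zygmund inequality, each of its $L^q$ norms is $O(\sqrt{m\ell})=O(m^{5/8})$. By (7) and the Cauchy–Schwarz inequality, the mean of the sum over an interval $I$ of length at most $m$ is $\pm g|I|+O(1)$.

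By (7) again, w.o.p. on a window of polynomial length, $Y_t(h^x)$ equals $Y_t^\ell(+)$ for $t\le x$, equals $Y_t^\ell(-)$ for $t\ge x+\ell$, and lies between them otherwise. So, w.o.p.,

$$\Big|\sum_{t\in I}\big(Y_t(h^x)-gh_t^x\big)\Big|\le m^{3/4}$$

for all intervals $I$ of length at most $m$ within distance $2m^{20}$ of $x$.

Let $G_t=\sum_jk_jh^x_{t-j}=m^2-2\sum_{j<t-x}k_j$. Since $\sum_jk_jY_{t-j}=\sum_{i=1}^m\sum_{j=0}^{m-1}Y_{t-i-j}$, we get

$$S_t=gG_t+O(m^{7/4}),\qquad S_{t+1}-S_t=-2gk_{t-x}+O(m^{3/4}).$$

Now $G_t\ge m^2/2$ for $t-x\le m/2$, and $G_t\le-m^2/2$ for $t-x\ge3m/2$. In between, $m/2\le k_{t-x}\le m$. As $0<g\le\frac12$, the lemma follows. $\square$

The next lemma says that the ties change the speed of the front.

**Lemma 4.** *For large $m$, there are $v\in[0,2m]$ and a function $\phi$ on $\mathbb Z$, with $|\phi(x)-x|\le1$, such that for all $x$*

$$\mathbb E\,\phi(F^-(x))=\phi(x)+v,\qquad \mathbb E\,\phi(F^+(x))\ge\phi(x)+v+cm^{-4}.$$

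**Proof of Lemma 4**

We first show that, for each $x$ and each $e\in\{0,1\}$,

$$\mathbb P\big(F^+(x)\equiv e \bmod 2,\ F^-(x)=F^+(x)-1\big)\ge cm^{-4}. \tag{9}$$

Let $X=X(h^x)$ and $J=[x-2m,x+2m]$. Given the earlier values, a word $(X_u)_{u\in J}$ has probability

$$\prod_{u\in J}\nu\big(X_u-\langle L_u\rangle_{\sigma^uh_u^x}\big). \tag{10}$$

Call $s$ *tame* if $|X_u|\le K$ whenever $|u-s|\le p$. Since $|X-Z|\le1$, we can fix $K$, independent of $m$, so that each $s$ is tame with probability at least $0.99$. By Markov's inequality and Lemma 3, the word has both of the following properties with probability at least $1/2$:

- at most $m/10$ times of $[x-m,x+3m/2]$ are not tame;
- $|S_t|\le1.1\,m$ for some $t\in[x+m/2,x+3m/2]$ of parity $e$.

Take such a word and such a $t$. Write $-S_t=d_1+d_2$ with integers $|d_i|\le0.6\,m$. For each $i$, at least $0.4\,m$ pairs $(j,j')\in[1,m]^2$ satisfy $j-j'=d_i$. For at most $0.2\,m$ of them, one of $t-j$, $t-j'$ is not tame. Choose a remaining pair for each $i$, add 1 to $Y_{t-j}$ and subtract 1 from $Y_{t-j'}$. Since $k_j=j$ for $j\le m$, the new word has $S_t=0$.

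At most $4(p+1)$ factors of (10) have changed, and they involve only values bounded by $K+4$. So the new word is at least $c$ times as likely as the old one. Each new word comes from at most $(3m)^4$ old ones. Hence, with probability at least $cm^{-4}$, we have $S_t=0$ for some $t\in[x+m/2,x+3m/2]$ of parity $e$. Intersecting with the event of Lemma 3 gives (9).

For $u\in[0,2]$, put $\phi(2i)=2i$ and $\phi(2i+1)=2i+u$. The function $x\mapsto\mathbb E\phi(F^-(x))$ is non-decreasing, and it increases by 2 when $x$ does. So

$$u\longmapsto\mathbb E\phi(F^-(1))-\mathbb E\phi(F^-(0))$$

is a continuous map of $[0,2]$ into itself. A fixed point gives the first relation, with $v=\mathbb E\phi(F^-(0))$.

For one of the two parities of $t$, we have $\phi(t)-\phi(t-1)\ge1$. As $\phi$ is non-decreasing and $F^+\ge F^-$, (9) gives the second relation. $\square$

Now let $(\varepsilon_{n,t})_{(n,t)\in\mathbb Z^2}$ be i.i.d. with law $\nu$. An index $n$ means that an object is built from row $n$. Let $\tilde T_n$ be defined like $T_n^+$, with $Y^\ell$ in place of $Y$. Its value at $t$ depends only on the rule and the noise in $[t-3m,t)$. Put

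$$N=m^{14},\qquad W=m^9,\qquad I_n=(vn-W,\,vn+5W].$$

Let $\zeta_0$ equal $1$ on $(0,W]$ and $-1$ elsewhere. Let $\zeta_{n+1}$ equal $\tilde T_n\zeta_n$ on $I_{n+1}$ and $-1$ elsewhere.

**Lemma 5.** *With probability tending to 1 as $m\to\infty$, we have $\zeta_N=1$ on $(vN+W,\,vN+4W]$.*

**Proof of Lemma 5**

Put $y_0=0$, $x_0=W$ and

$$y_{n+1}=\hat F_n^-(y_n-1)+1,\qquad x_{n+1}=\min\big\{F_n^+(x_n),\ \lfloor v(n+1)+5W\rfloor\big\}.$$

Both $x_n$ and $y_n$ are independent of row $n$, and $-h^y=\mathcal Rh^{y-1}$. By (7), (8) and Lemma 3, w.o.p., for all $0\le n<N$,

$$\tilde T_nh^{x_n}=h^{F_n^+(x_n)}\quad\text{and}\quad\tilde T_n(-h^{y_n})=-h^{y_{n+1}}\qquad\text{on }I_{n+1}. \tag{11}$$

By Lemma 4, $\phi(y_n-1)-vn$ is a martingale. So is the sum over $i<n$ of the variables $\phi(F_i^+(x_i))$, each centered given the earlier rows. Both have increments $O(m)$. By Doob's inequality, with probability $1-O(1/m)$, neither moves by more than $m^{8.5}$ up to time $N$.

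On this event $|y_n-vn|\le2m^{8.5}$. Applying Lemma 4 from the last time at which the cap on $x$ was attained, or from time 0 if there is none, we also get

$$x_n-vn\ge\min\{W+cm^{-4}n,\ 5W\}-3m^{8.5}.$$

Hence $x_n-y_n>3m$ for all $n\le N$, while $y_N\le vN+W$ and $x_N\ge vN+4W$.

We check by induction that $\{t:\zeta_{n,t}=1\}=(y_n,x_n]$. On $[t-3m,t)$, the rule $\zeta_n$ agrees with $-h^{y_n}$ if $t\le x_n$, and with $h^{x_n}$ if $t>x_n$. So (11) gives the induction step. $\square$

**Lemma 6.** *Let $\eta>0$. For large $m$, there is an event of probability at least $1-\eta$, depending only on the noise, on which every sequence $(\xi_n)_{n\in\mathbb Z}$ with $\xi_{n+1}=T_n^+\xi_n$ satisfies $\xi_0=1$ on $(0,W]$.*

**Proof of Lemma 6**

Let $V$ be an even integer in $[vN+W,vN+W+2]$. Consider the block and the tube

$$B=\{0\}\times(0,W],\qquad \mathcal T=\{(n,t):0\le n<N,\ -2W<t-vn\le6W\}.$$

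Let $B_{i,r}$ and $\mathcal T_{i,r}$ be their translates by $(rN,\,iW+rV)$. Call $(i,r)$ *open* if the translated event of Lemma 5 occurs and all points of $\mathcal T_{i,r}$ are regular and calm in their rows. Otherwise call it *closed*.

If $(0,0)$ is open, then $T_n^+=\tilde T_n$ on $I_{n+1}$ for $0\le n<N$, by (7). If moreover $\xi=1$ on $B$, monotonicity gives $\xi_n\ge\zeta_n$ for $0\le n\le N$. By translation,

$$(i,r)\text{ open and }\xi=1\text{ on }B_{i,r}\ \Longrightarrow\ \xi=1\text{ on }B_{i,r+1}\cup B_{i+1,r+1}. \tag{12}$$

*Closed sites are rare.* We claim that, for every $\delta>0$, all large $m$ and every finite $\Gamma\subset\mathbb Z^2$,

$$\mathbb P(\text{all sites of }\Gamma\text{ are closed})\le\delta^{|\Gamma|}. \tag{13}$$

A site can be closed for two reasons. The first is the failure of the event of Lemma 5 or of regularity. It has probability $\delta_m\to0$. Such failures are independent for sites which have different values of $r$, or values of $i$ at least 9 apart. So they occur at all sites of $\Gamma$ with probability at most $\delta_m^{|\Gamma|/9}$.

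The second reason is a point which is not calm. Let $R_{n,u}$ be the number of $i\ge0$ with $|\varepsilon_{n,u}|>\sqrt\ell\,\rho^{-i}$. The points which are not calm form the union of the segments $\{n\}\times[u,u+R_{n,u})$. The lengths are i.i.d., with $\mathbb P(R=k)\le C_A\ell^{-A}\rho^k$ for $k\ge1$ and every $A\ge1$.

A segment of length $k$ meets at most $10+k/W$ tubes. It meets a tube of $\Gamma$ for at most $k|\mathcal T||\Gamma|$ starting points. Apply the exponential Markov inequality to the total number of meetings. For fixed $\tau>0$, the probability that every tube of $\Gamma$ is met is at most

$$\exp\Big(-\tau|\Gamma|+|\Gamma||\mathcal T|\sum_{k\ge1}k\,\mathbb P(R=k)\,e^{\tau(10+k/W)}\Big)\le e^{(1-\tau)|\Gamma|}$$

for large $m$, because $|\mathcal T|$ is polynomial in $m$.

If all sites of $\Gamma$ are closed, at least half are closed for the same reason. A union bound over the subsets of $\Gamma$ proves (13).

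*An infinite open path.* Consider the paths which start at $(0,-1)$ and step from $(i,r)$ to $(i,r-1)$ or $(i-1,r-1)$. We use the contour argument for oriented percolation ([6], section 10). If there is no infinite open path, then $(0,-1)$ is closed or is surrounded by a contour. For an absolute constant $C$, there are at most $C^n$ contours of length $n$, and each requires at least $n/C$ specified sites to be closed. By (13) with $\delta$ small, an infinite open path exists with probability at least $1-\eta$.

*A seed.* Call a block of row $n$ *seeded* if $T_{n-1}^+\xi=1$ on it for every $\xi$. This depends only on row $n-1$, and its probability is the same for all blocks. This probability is positive. Indeed, it suffices that $\sigma^s(Z_s-\frac12)\ge2$ on a finite interval, which is possible since $\nu$ charges every integer.

Let $A_r$ be the set of $i$ such that an open path reaches $(i,-r)$. It is determined by the rows $n\ge-rN$. Given these rows, if $A_r\ne\emptyset$, the block $B_{\min A_r,-r}$ is seeded with a fixed positive probability. That event is determined by the rows $n\ge-(r+1)N$. So, almost surely, if no $A_r$ is empty, an open path reaches a seeded block. Applying (12) along this path gives $\xi=1$ on $B$. $\square$

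**Proof of Proposition 2**

Take $m$ so large that Lemma 6 holds with $\eta/4$, and that the hypothesis of (7) holds at both $t=W-1$ and $t=W$ with probability at least $1-\eta/4$. Suppose that $g(\theta')<g-\eta$ along a sequence with $D\to\infty$ even and $w\to0$.

Let $X'$ be the process $X(+)$ of the parameter $\theta'$. The arrays

$$\big(X'_{nD+t},\ \varepsilon_{nD+t}\big)_{(n,t)\in\mathbb Z^2}$$

have entries bounded in $L^2$. Along a subsequence they converge in law to an array $(X_{n,t},\varepsilon_{n,t})$, whose noise is i.i.d. In a Skorokhod representation, each entry is eventually constant.

The equation for the entry $(n,t)$ involves a fixed finite set of entries of rows $n$ and $n-1$. Its rounded term is

$$\big\langle L_{n,t}+w\sigma^tS_{n-1,t}\big\rangle_{\sigma^t}.$$

For small $w$, this equals $\langle L_{n,t}\rangle_{\sigma^t\xi_{n,t}}$, where $\xi_{n,t}=1$ if and only if $S_{n-1,t}\ge0$. So row $n$ of the limit satisfies (3) for $\theta$, with rule $\xi_n$.

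This row is bounded in $L^2$. As in the first part of Lemma 1, it is therefore at bounded distance from its linear process. By Lemma 2 it equals $X(\xi_n)$. Consequently $\xi_{n+1}=T_n^+\xi_n$ for all $n$.

By Lemma 6 and (7), with probability at least $1-\eta/2$, we have $Y_{0,t}=Y_{0,t}(+)$ for $t=W-1,W$. These variables never differ by more than 1. Since $X'$ is invariant in law under even shifts,

$$\lim g(\theta')=\tfrac12\mathbb E\big[Y_{0,W-1}+Y_{0,W}\big]\ge g-\eta/2 ,$$

a contradiction. $\square$

**Proof of Theorem 2**

Take $\sigma=1$ and start from $\theta_0=(\frac12,0)$. Here $X_t(+)=1+\varepsilon_t$, so $g(\theta_0)=\frac12$.

Obtain $\theta_k$ from $\theta_{k-1}$ by Proposition 2, with loss at most $\eta2^{-k}$. At each step, choose $w$ last, so small that the new coefficients satisfy $\alpha_j\le\omega_j$ and that the parameter is admissible. Then $\theta_k$ converges in $\mathbb R\times\ell^1$ to a parameter with the required bounds, with $\lambda=(1-a)/2$, and with infinitely many non-zero coefficients.

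The process $X(+)$ of $\theta_k$ is a stationary relaxed solution with mean $\frac12+g(\theta_k)\ge1-\eta$. By Lemma 1, the limit parameter has a stationary relaxed solution $X^+$ with mean at least $1-\eta$. By symmetry, $X^-=1-X^+$ is another one. By Proposition 1, both are solutions. $\square$

**Proof of Theorem 3**

Choose $q$ with $2^q/(2q)\ge M$, and take $\sigma=-1$. We first construct coefficients with $|\alpha_j|\le\omega_{qj}$.

Choose $u\in[0,1)$ with $\lambda_0+u\in\frac12+\mathbb Z$. Let $\theta_0$ have intercept $\lambda_0$ and the single coefficient $\alpha_2=u/n$, where $n$ is a large integer. With positive probability $X_{-2}(+)=n$, and there is then a tie at time 0. So $X(+)$ and $X(-)$ are not almost surely equal, which means that $g_0=g(\theta_0)>0$.

After $k$ steps, we have one sequence of coefficients and the $2^k$ intercepts $\lambda_0+\sum_{i\le k}b_iw_i$, with $b_i\in\{0,1\}$. Apply Proposition 2 to each of them and to both values of $b$, with loss at most $g_02^{-k-2}$. There are finitely many cases, so the same $m$, $D$ and $w=w_{k+1}$ can be used for all. Take $w_{k+1}$ small enough for admissibility and for the bounds on the coefficients, and at most $w_k/3$ if $k\ge1$. All the parameters obtained satisfy $g\ge g_0/2$.

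Let $\alpha$ be the limit sequence and

$$\Lambda=\Big\{\lambda_0+\sum_{i\ge1}b_iw_i:\ b_i\in\{0,1\}\Big\}.$$

This set is uncountable and contains $\lambda_0$. Fix $\lambda\in\Lambda$. By Lemma 1, $(\lambda,\alpha)$ has a relaxed solution which is invariant in law under even shifts and satisfies $\mathbb E(X_0-X_1)\ge g_0$. The equal mixture of its law and of its shift by one is a stationary relaxed solution. By Proposition 1, this mixture is a solution $X$.

By the ergodic theorem, the limit

$$A(X)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n(-1)^tX_t$$

exists, and it is positive with positive probability. It changes sign under the shift, so it is also negative with positive probability.

Take independent copies $X^{(0)},\dots,X^{(q-1)}$ of $X$, and put $\tilde X_{qt+r}=X_t^{(r)}$. The process $\tilde X$ is stationary. It is a solution for the intercept $\lambda$ and the coefficients $\tilde\alpha_{qj}=\alpha_j$, the others being zero. These coefficients satisfy $|\tilde\alpha_j|\le\omega_j$.

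The signs of the $A(X^{(r)})$ take every value in $\{-1,1\}^q$ with positive probability. The shift of $\tilde X$ acts on them by

$$(s_0,\dots,s_{q-1})\longmapsto(s_1,\dots,s_{q-1},-s_0).$$

Each orbit has at most $2q$ elements. So there are at least $M$ disjoint invariant events of positive probability. By Lemma 1, each carries an ergodic solution. $\square$

**Proof of Theorem 4**

By Lemma 1, it suffices to compare ergodic solutions. Their laws are determined by the means of the countably many functions $f=\mathbb 1\{X_1\ge k_1,\dots,X_r\ge k_r\}$. Let $P_x$ be the law of the continuation of (2) from a past $x=(x_s)_{s\le0}$. Call $x$ *typical* for an ergodic solution $X$ if, $P_x$-almost surely, the time averages of every such $f$, and of $|X_1|$, converge to their means under $X$. Almost every past is typical.

1. Let $X$ and $X'$ be ergodic solutions for $\lambda<\lambda'$. Couple them so that they have the same noise. By Lemma 1, we find typical pasts $x,x'$ with $\sup_s|x_s-x_s'|\le C$ for some constant $C$. Choose $n$ with $C\sum_{j>n}\alpha_j\le\lambda'-\lambda$.

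   Each continuation begins with $n$ zeros with positive probability. So we may prescribe these values without changing the limits of the time averages. Afterwards, drive both continuations by the same noise. If $t>n$ and $X_s\le X_s'$ for $1\le s<t$, then
   $$L_t'-L_t\ge\lambda'-\lambda-C\sum_{j\ge t}\alpha_j\ge0 .$$
   By induction $X_t\le X_t'$ for all $t\ge1$. Hence $\mathbb Ef(X)\le\mathbb Ef(X')$.

   For fixed $f$, consider the interval spanned by the values of $\mathbb Ef$ over the ergodic solutions for $\lambda$. As $\lambda$ varies, these intervals have disjoint interiors. So all but countably many are single points. Taking the union over $f$ proves the first part.

2. Restrict $\lambda$ to a bounded interval. By Lemma 1, there is an integer $K$ such that $\mathbb E|X_0|<K$ for all solutions. The number of words $z\in\mathbb Z^n$ with $\sum|z_j|\le Kn$ is at most $H^n$, where $H=2^{K+2}$.

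   Fix $\rho\in(0,1)$. Let $\mathcal E_\rho$ be the set of $\lambda$ such that, for infinitely many $n$, one of these words satisfies
   $$\operatorname{dist}\Big(\lambda+\sum_{j\le n}\alpha_jz_j,\ \tfrac12+\mathbb Z\Big)\le\rho^n .$$
   For each $n$, this condition defines $O(H^n)$ intervals of length $2\rho^n$. So $\mathcal E_\rho$ has Hausdorff dimension at most $\log H/\log(1/\rho)$.

   Let $\lambda\notin\mathcal E_\rho$, and let $X,X'$ be ergodic solutions. Since $\sum_n\rho^{-n}\sum_{j>n}|\alpha_j|<\infty$, almost every past of either solution satisfies
   $$\Big|\sum_{j>n}\alpha_jx_{n+1-j}\Big|<\rho^n\qquad\text{for all large }n .$$
   Choose typical pasts $x,x'$ with this property. Under $P_x$, almost surely $\sum_{t=1}^n|X_t|\le Kn$ for large $n$. So the values of $\langle L_{n+1}\rangle$ computed with $x$ and with $x'$ agree for all large $n$.

   Consider the futures for which this agreement holds for all $n\ge k$ and whose first $k$ values are given. On this set, $P_x$ and $P_{x'}$ are proportional, with a positive factor because $\nu$ charges every integer. Countably many such sets carry $P_x$, so $P_x\ll P_{x'}$. The time averages therefore have the same limits, and $X$ and $X'$ have the same law.

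   Thus, on the interval considered, $\mathcal E\subset\mathcal E_\rho$ for every $\rho$. Letting $\rho\to0$ concludes. $\square$
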